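# Distance Convolution Stops at Dimension Five: A Sharp Limit for SEINT-Type Metrics on Probability Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEINT distance compares centered distributions on $\mathbb R^p$ by convolving a function of the norm with the distance kernel and transporting the resulting scalar features. We determine how far this principle can be taken when arbitrary kernels, arbitrary nonlinearities and any number of rounds are allowed. For every $p\ge6$, we construct $2^{\lfloor p/6\rfloor}$ pairwise non-congruent smooth convex bodies whose uniform distributions no such feature separates. The dimension is sharp. For $p\le5$, the iterated features separate any two non-congruent distributions with finite mean whose supports lie in no algebraic hypersurface, where congruence includes reflections. This yields a Wasserstein-Lipschitz metric on congruence classes of densities with finite mean. For densities that are positive on an open set and vanish elsewhere, $\max(p,2)$ rounds suffice. A single round already fails for analytic log-concave densities in every dimension $p\ge4$. This applies to SEINT with the monotone polar coupling used in its implementation.

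## 1 INTRODUCTION

Comparing distributions up to rigid motion usually requires a non-convex search, over rotations or over Gromov–Wasserstein couplings (Mémoli, 2011). SEINT (Lin et al., 2026) avoids this search. It assigns each point a weight obtained by transporting its norm, convolves the weights with the distance kernel, and compares the resulting one-dimensional distributions. Its aim is a true metric on isometry classes. Its guarantee for point clouds assumes that all norms are distinct, a condition that no density in dimension $p\ge2$ satisfies. We ask whether this construction, or any strengthening that uses the same operations, can give a metric on densities.

Earlier work related to this question falls into three groups.

The first group studies *distance distributions*. The local distributions of Mémoli (2011) record the distances seen from each point. Mémoli & Needham (2022) gave non-congruent curves and surfaces with equal global distance distributions. They also proved that local distributions determine plane curves when the matching is sufficiently smooth.

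The second group studies *message passing on finite point clouds*. Distance-based message passing separates almost all clouds (Hordan et al., 2024), but has counterexamples in $\mathbb R^3$ (Pozdnyakov & Ceriotti, 2022). Completeness can be restored by features on $(p-1)$-tuples (Delle Rose et al., 2023) or, in $\mathbb R^3$, by vector features (Dym et al., 2026). These results do not settle the case of densities. As we show, three-dimensional counterexamples do not exist among densities.

The third group studies *Riemannian foliations of spheres*. Polynomial algebras that contain $|x|^2$ and are closed under the Laplacian are closely tied to partitions of the sphere into equidistant submanifolds (Mendes & Radeschi, 2020). Singular Riemannian foliations of spheres with leaves of dimension at most three are homogeneous (Radeschi, 2012). An isometry of an orbit space need not lift to the ambient space (Mendes, 2021). We connect this geometry to the power of distance convolution and obtain the classification in Table 1.

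**Table 1:** Does distance convolution separate congruence classes?

| Rounds | Distributions (finite mean) | $p\le3$ | $p=4,5$ | $p\ge6$ |
|---|---|---|---|---|
| One | Regular densities¹ | not treated here | ✗ | ✗ |
| $\max(p,2)$ | Regular densities¹ | ✓ | ✓ | ✗ |
| Unlimited | Zariski-dense support² | ✓ | ✓ | ✗ |

¹ Positive almost everywhere on an open set and zero elsewhere. ² Includes every density.

We make three contributions.

1) **An Obstruction at Every Depth:** For $p\ge6$, we give explicit non-congruent convex bodies that no number of distance convolutions separates.

2) **Sharpness of the Dimension:** For $p\le5$, we prove that no such pair exists among distributions with finite mean and Zariski-dense support. The distributions may have arbitrary symmetries.

3) **An Earlier Failure of One Round:** For $p\ge4$, we give two analytic densities that neither SEINT with the monotone coupling nor local distance distributions separate.

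## 2 PROPOSED CONSTRUCTION

### 2.1 MOTIVATION AND SETTING

All measures are Borel probability measures on $\mathbb R^p$ with finite first moment and mean zero. Two measures are *congruent* if $\nu=g_\#\mu$ for some $g\in \mathrm O(p)$. Reflections are included because distances cannot detect them.

We call $\mu$ *Zariski-dense* if no nonzero polynomial vanishes $\mu$-almost everywhere. Every absolutely continuous measure has this property. We call $\mu$ *regular* if it has the same null sets as Lebesgue measure restricted to some open set. Continuous densities and uniform distributions on convex bodies are regular.

Given a reference measure $\mu_Z$ on $\mathbb R$, SEINT couples $|x|$ with $z\sim\mu_Z$. Its algorithms use the monotone coupling, computed by the North-West corner rule. The Polar Transport Discrepancy is then a function $\zeta(|x|)$, where $\zeta$ depends only on $\mu_Z$ and the law of $|x|$. The final feature is
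$$\phi^\mu(x)=\int |x-y|\,\zeta(|y|)\,d\mu(y).\tag{1}$$
One can try to strengthen (1) by changing the kernel, applying nonlinearities, or using the output as a new weight. The next definition allows all three.

### 2.2 ITERATED DISTANCE CONVOLUTION

**Definition 1 (Distance-Convolution Features)** *A feature $\phi$ assigns a Borel function $\phi^\mu:\mathbb R^p\to\mathbb R$ to each measure $\mu$. The features of depth $0$ are the Borel functions of $|x|$. The features of depth $t+1$ are the Borel functions of countably many expressions*
$$x\longmapsto\int K\big(|x-y|,\Psi^\mu(x),\Psi^\mu(y)\big)\,d\mu(y),\tag{2}$$
*where $K$ is Borel and $\Psi$ is a countable list of features of depth $t$. An integral that does not converge absolutely is set to zero. A feature of depth $\infty$ means a feature of any finite depth.*

*We write $\mu\equiv_t\nu$ if $(\phi^\mu)_\#\mu=(\phi^\nu)_\#\nu$ for every feature $\phi$ of depth $t$.*

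A feature of depth $t$ also has depth $t+1$. Indicators of events involving countably many features of depth $t<\infty$ are again such features, so $\mu\equiv_t\nu$ gives equality of their joint laws. Kernels in (2) may use inner products, because $2\langle x,y\rangle=|x|^2+|y|^2-|x-y|^2$.

Depth one contains (1), for each fixed $\zeta$, and the local distance distributions $\mu(B(x,r))$. Higher depths are the continuum form of distance-based message passing.

This large class can be summarized by one transport distance. Let $\mathcal T_0$ consist of the rational multiples of $|x|$. Let $\mathcal T_{t+1}$ be the rational span of $\mathcal T_t$ and the real and imaginary parts of
$$x\longmapsto\int e^{\,i(a|x-y|+\psi^\mu(y))}\,d\mu(y),\qquad a\in\mathbb Q,\ \psi\in\mathcal T_t.\tag{3}$$
Put $\mathcal T_\infty=\bigcup_t\mathcal T_t$.

**Proposition 1 (Transport Distance of Depth $t$)** *Let $t\le\infty$, and enumerate $\mathcal T_t$ as $\phi_1,\phi_2,\dots$. There are weights $c_j>0$ such that the pseudometric*
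$$\mathcal L_t(\mu,\nu):=\sum_{j\ge1}c_j\,\mathcal W_1\big((\phi_j^\mu)_\#\mu,\ (\phi_j^\nu)_\#\nu\big)$$
*has the following properties.*

1) ***Lipschitz Continuity:*** $\mathcal L_t(\mu,\nu)\le\min_{g\in\mathrm O(p)}\mathcal W_1(g_\#\mu,\nu)$.

2) ***Maximal Separation:*** *$\mathcal L_t(\mu,\nu)=0$ if and only if $\mu\equiv_t\nu$. In that case there is one coupling of $\mu$ and $\nu$ under which, almost surely, $\phi^\mu(x)=\phi^\nu(y)$ for all features $\phi$ of depth $t$.*

Appendix B contains the proof.

### 2.3 THE CRITICAL DIMENSION

For $x=(a,b)\in\mathbb R^3\times\mathbb R^3$, let
$$F(x)=8\,|a\times b|^2-|x|^4.$$
Let $p\ge6$ and $\ell=\lfloor p/6\rfloor$. Write a point of $\mathbb R^p$ as $x=(x_1,\dots,x_\ell,z)$ with $x_j\in\mathbb R^6$. For $\varepsilon\in\{\pm1\}^\ell$ and $\eta>0$, define
$$V_\varepsilon(x)=|x|^4+\eta\sum_{j=1}^{\ell}\Big(j\,|x_j|^2|x|^2+\varepsilon_jF(x_j)\Big),\qquad B_\varepsilon=\{V_\varepsilon\le1\}.$$

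**Theorem 1 (Failure at Every Depth)** *Let $p\ge6$, and let $\eta>0$ be sufficiently small. The $2^{\lfloor p/6\rfloor}$ sets $B_\varepsilon$ are centrally symmetric, strictly convex bodies with real-analytic boundary, and no two are congruent. Their uniform distributions satisfy $\mu_\varepsilon\equiv_\infty\mu_{\varepsilon'}$ for all $\varepsilon,\varepsilon'$.*

The proof is in Appendix C. The polynomial $F$ is the isoparametric quartic of Cartan (1940). The sign change $F\mapsto-F$ is the non-liftable orbit-space isometry noted by Mendes (2021, Remark 2). It preserves the mean curvature of the orbits, an instance of a general phenomenon studied by Alexandrino & Radeschi (2015). We use it to defeat all features at once. The next theorem shows that no construction of any kind does this for densities in a smaller dimension.

**Theorem 2 (Metric Property up to Dimension Five)** *Let $p\le5$. The measures $\mu$ and $\nu$ are congruent in each of the following cases.*

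1) ***Unlimited Depth:*** *Both are Zariski-dense and $\mu\equiv_\infty\nu$.*

2) ***Bounded Depth:*** *Both are regular and $\mu\equiv_{\max(p,2)}\nu$.*

The proof, in Appendix D, has three steps. We first show that distance convolution can apply the Laplacian to polynomial features. Applying it repeatedly to the moments of $\mu$ and $\nu$ gives two Riemannian submersions with the same base and the same mean curvature. We then show that, for $p\le5$, two such submersions differ by an orthogonal map.

Combining the two theorems with Proposition 1 gives the threshold.

**Corollary 1 (Critical Dimension)** *The distance $\mathcal L_\infty$ is a metric on congruence classes of densities with finite mean on $\mathbb R^p$ if and only if $p\le5$. For $p\ge6$, no dissimilarity computed from the laws of distance-convolution features is such a metric.*

**Remark 1** *The obstruction also affects samples. Take $n$ independent points from each of two bodies in Theorem 1, and center the two empirical measures. These converge almost surely in $\mathcal W_1$. Hence their $\mathcal L_\infty$-distance tends to zero, while their Wasserstein distance after optimal alignment has a positive limit.*

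### 2.4 A SINGLE CONVOLUTION

**Theorem 3 (Failure of One Round)** *For every $p\ge4$, there are two non-congruent measures $\mu_+,\mu_-$ on $\mathbb R^p$ with positive, real-analytic, strongly log-concave densities such that $\mu_+\equiv_1\mu_-$.*

**Corollary 2 (Consequence for SEINT)** *With monotone polar couplings and any family of compactly supported references, SEINT and its integral variant ISEINT vanish on this pair. This holds for every power $|x-y|^q$, $q>0$, of the ground distance, and for either order of the optimizations over couplings and references.*

Both statements are proved in Appendix E. For $p=4,5$, Theorem 2 separates this pair, so iteration strictly increases the power of the method.

**Remark 2** *Definition 3 of Lin et al. (2026) admits all optimal plans for the cost $\big||x|-z\big|$. These need not be radial: $z=|x|+\zeta(x)$ is optimal between its marginals for every integrable $\zeta\ge0$. The proof of their Theorem 1 uses non-radial plans, and chooses the plan for one measure with the help of its coupling to the other. Corollary 2 concerns the radial plans that their algorithms compute. It makes no claim about that larger optimization problem.*

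## 3 CONCLUSION

Scalar features built from norms and distance convolutions give a metric on congruence classes of densities with finite mean exactly in dimensions at most five. From dimension six on, a complete representation needs operations outside Definition 1. We have not determined the smallest sufficient depth for $p\le5$, and in particular whether one round suffices in $\mathbb R^3$. The distances $\mathcal L_t$ are infinite series, and we give no quantitative lower bound for them in terms of the Gromov–Wasserstein distance.

## A ADDITIONAL BACKGROUND

**Spherical Means.** Let $\theta$ be uniform on $S^{p-1}$. *Pizzetti's formula* states that, for every polynomial $h$,
$$\mathbb E\,h(x+\tau\theta)=\sum_{j\ge0}c_{p,j}\,\tau^{2j}\Delta^jh(x),$$
with constants depending only on $p$ and $j$. The *Funk–Hecke formula* states that, if $Y$ is a homogeneous harmonic polynomial, $|v|=1$ and $\kappa(\langle v,\theta\rangle)$ is integrable, then $\mathbb E[\kappa(\langle v,\theta\rangle)Y(\theta)]=\lambda Y(v)$. The factor $\lambda$ depends only on $\kappa$, $p$ and $\deg Y$.

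**Submanifolds.** Let $L\subset\mathbb R^p$ have an orthonormal normal frame $e=(e_1,\dots,e_m)$, and write $e\xi=\sum_i\xi_ie_i$ for $\xi\in\mathbb R^m$. The Euclidean derivative in a tangent direction $v$ splits as
$$D_v(e\xi)=-S_\xi v+eN_v\xi,\tag{4}$$
where $S_\xi$ is symmetric on the tangent space and $N_v$ is a skew $m\times m$ matrix. Define $\mathrm{II}(u,w)\in\mathbb R^m$ by $\langle\mathrm{II}(u,w),\xi\rangle=\langle S_\xi u,w\rangle$, and write $\nabla_u$ for covariant differentiation on $L$. We use the fundamental equations in these forms.

- *Gauss:* for orthonormal $u,w$, the sectional curvature is $\langle\mathrm{II}(u,u),\mathrm{II}(w,w)\rangle-|\mathrm{II}(u,w)|^2$.
- *Codazzi:* $(\nabla_uS_\xi)w-(\nabla_wS_\xi)u=S_{N_u\xi}w-S_{N_w\xi}u$.
- *Ricci:* if $N$ vanishes on $L$, the operators $S_\xi$ commute.

**Riemannian Submersions.** Let $U\subset\mathbb R^p$ be open, and let $f:U\to Q$ be a Riemannian submersion, meaning that $df$ maps the normal spaces of the fibres isometrically onto the tangent spaces of $Q$. Fix $q\in Q$ and identify $T_qQ$ with $\mathbb R^m$ by an orthonormal basis. This basis lifts to a normal frame $e$ of $L=f^{-1}(q)$. The following facts are standard (O'Neill, 1966; Gromoll & Walschap, 2009).

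**(S1)** For small $\xi$, the segment $y+s\,e(y)\xi$, $0\le s\le1$, is normal to every fibre that it meets, and $f$ maps it to the geodesic $\exp_q(s\xi)$.

**(S2)** For an orthonormal basis $(u_a)$ of $T_yL$, the curvature of $Q$ satisfies $\langle R_Q(\xi,\xi')\xi',\xi\rangle=3\sum_a\langle N_{u_a}\xi,\xi'\rangle^2$.

**(S3)** If $H$ is the trace of the second fundamental form of the fibres, then $\Delta(h\circ f)=(\Delta_Qh)\circ f-\langle\nabla(h\circ f),H\rangle$.

## B PROOF OF PROPOSITION 1

We first show that each $\phi\in\mathcal T_\infty$ has a constant $C_\phi\ge1$ with
$$|\phi^\mu(x)-\phi^\nu(x')|\le C_\phi\big(|x-x'|+\mathcal W_1(\mu,\nu)\big).$$
This holds on $\mathcal T_0$ and is preserved by linear combinations. Integrating against an optimal coupling shows that (3) satisfies it with constant $|a|+2C_\psi$.

It follows that the $j$th Wasserstein distance in $\mathcal L_t$ is at most $2C_{\phi_j}\mathcal W_1(\mu,\nu)$. Choose $c_j=2^{-j-1}/C_{\phi_j}$. Every feature satisfies $\phi^{g_\#\mu}(gx)=\phi^\mu(x)$ for $g\in\mathrm O(p)$, so the first property follows.

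Let $\Theta_t$ list all members of $\mathcal T_t$. We claim that every feature of finite depth $t$ is a Borel function of $\Theta_t$, and that this function does not depend on the measure. The claim is clear for $t=0$.

Suppose it holds for $t$. Let $\lambda_x$ be the law of $(|x-y|,\Theta_t^\mu(y))$ for $y\sim\mu$. By (3), $\Theta_{t+1}^\mu(x)$ contains the characteristic function of $\lambda_x$ at all finitely supported rational vectors. These values define a continuous injection on the Polish space of probability measures on $\mathbb R\times\mathbb R^{\mathbb N}$. Such an injection has a Borel left inverse by the Lusin–Souslin theorem (Kechris, 1995, §15.A). Expression (2) is a Borel function of $\Theta_t^\mu(x)$ and $\lambda_x$, which proves the claim for $t+1$.

Now suppose $\mathcal L_t(\mu,\nu)=0$. Since $\mathcal T_t$ is a rational vector space, characteristic functions show that $\Theta_t^\mu$ under $\mu$ and $\Theta_t^\nu$ under $\nu$ have the same joint law. Gluing along this law gives a coupling with $\Theta_t^\mu(x)=\Theta_t^\nu(y)$ almost surely. By the claim, all features of depth $t$ agree under this coupling. The converse is immediate. $\square$

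## C PROOF OF THEOREM 1

The Hessian of $|x|^4$ is at least $4|x|^2I$. For small $\eta$, the even quartic $V_\varepsilon$ is therefore positive and has a positive definite Hessian away from the origin. This gives the stated regularity of $B_\varepsilon$. The rest of the proof has three parts.

**Part 1** *The Laplacian does not see the signs.*

On $\mathbb R^6$, put $s=|a|^2+|b|^2$ and $h=|a|^2|b|^2-\langle a,b\rangle^2$, so that $F=8h-s^2$. We have $\nabla_ah=2(|b|^2a-\langle a,b\rangle b)$, and symmetrically for $b$. Hence $|\nabla h|^2=4sh$ and $\Delta h=4s$. Using $\Delta s^2=32s$ and Euler's identity, we obtain
$$|\nabla s|^2=4s,\quad \langle\nabla s,\nabla F\rangle=8F,\quad|\nabla F|^2=16s^3,\quad\Delta s=12,\quad\Delta F=0.$$
These identities remain true when $F$ is replaced by $-F$. Define
$$\sigma_\varepsilon(x)=\big(|x_1|^2,\varepsilon_1F(x_1),\dots,|x_\ell|^2,\varepsilon_\ell F(x_\ell),z\big).$$
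By the chain rule, there is a differential operator $\mathcal D$ with polynomial coefficients, independent of $\varepsilon$, such that
$$\Delta(P\circ\sigma_\varepsilon)=(\mathcal DP)\circ\sigma_\varepsilon\quad\text{for every polynomial }P.\tag{5}$$

**Part 2** *No feature sees the signs.*

Suppose $\sigma_\varepsilon(x)=\sigma_{\varepsilon'}(x')$. By (5) and Pizzetti's formula, the bounded random vectors $\sigma_\varepsilon(x+\tau\theta)$ and $\sigma_{\varepsilon'}(x'+\tau\theta)$ have the same moments. They therefore have the same law, for every $\tau$. Integrating in polar coordinates shows that
$$y\mapsto\big(|x-y|,\sigma_\varepsilon(y)\big)\quad\text{and}\quad y\mapsto\big(|x'-y|,\sigma_{\varepsilon'}(y)\big)\tag{6}$$
push Lebesgue measure forward to the same measure.

In particular, taking $x=x'=0$, all the maps $\sigma_\varepsilon$ have the same push-forward. Both $|x|$ and $V_\varepsilon(x)$ are functions of $\sigma_\varepsilon(x)$ that do not depend on $\varepsilon$. Thus the bodies have equal volume, and $\mu_\varepsilon$ has density $\rho\circ\sigma_\varepsilon$ for one function $\rho$. Consequently $(\sigma_\varepsilon)_\#\mu_\varepsilon$ does not depend on $\varepsilon$.

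We have $|F|\le s^2$, and $F=-s^2\cos4\alpha$ at $a=\sqrt s\,(\cos\alpha,0,0)$, $b=\sqrt s\,(0,\sin\alpha,0)$. So all the maps $\sigma_\varepsilon$ have the same image, and each has a Borel right inverse.

We show by induction on depth that every feature has the form $\phi^{\mu_\varepsilon}=\bar\phi\circ\sigma_\varepsilon$, with $\bar\phi$ Borel and independent of $\varepsilon$. This holds at depth zero. If it holds for the list $\Psi$, then (2) equals
$$\int K\big(|x-y|,\bar\Psi(\sigma_\varepsilon(x)),\bar\Psi(\sigma_\varepsilon(y))\big)\,\rho(\sigma_\varepsilon(y))\,dy.$$
By (6), both the absolute convergence and the value of this integral depend on $(\varepsilon,x)$ only through $\sigma_\varepsilon(x)$. Composing with a right inverse shows that the dependence is Borel. This completes the induction. The law of every feature is thus independent of $\varepsilon$.

**Part 3** *The bodies are not congruent.*

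A congruence between the bodies fixes their common center, so it is some $g\in\mathrm O(p)$. By homogeneity, $V_{\varepsilon'}\circ g=V_\varepsilon$. Every homogeneous quartic is uniquely a harmonic quartic plus $|x|^2$ times a quadratic form, and $g$ respects this decomposition. Hence $g$ preserves $\sum_jj|x_j|^2$, and so preserves each block $\mathbb R^6$. Its restriction $g_j$ to the $j$th block satisfies $\varepsilon_j'F\circ g_j=\varepsilon_jF$.

Suppose $\varepsilon_j\ne\varepsilon_j'$. Then $g_j$ maps the cone $\{F=-s^2\}$, which contains $\mathbb R^3\times\{0\}$, into the cone
$$\{F=s^2\}=\{|a|=|b|,\ \langle a,b\rangle=0\}.$$
A three-dimensional subspace of this cone projects injectively onto the first factor. It is therefore a graph $b=Ja$, with $J$ both orthogonal and skew. This is impossible, because a skew $3\times3$ matrix is singular. $\square$

## D PROOF OF THEOREM 2

### D.1 Computing the Laplacian by Convolution

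Call a pair of polynomials $(h,h')$ *observable at depth $t$* if some feature $\phi$ of depth $t$ satisfies $\phi^\mu=h$ $\mu$-a.e. and $\phi^\nu=h'$ $\nu$-a.e. The feature may depend on the pair $(\mu,\nu)$. The observable pairs of a given depth form an algebra.

**Lemma 1** *Let $(h,h')$ be observable at a finite depth $t\ge1$.*

1) *If $\mu,\nu$ are Zariski-dense, then $(\Delta h,\Delta h')$ is observable at some finite depth.*

2) *If $\mu,\nu$ are regular, then $(\Delta h,\Delta h')$ is observable at depth $t+1$.*

*Proof.* 1) Choose $n\ge\max(2,\deg h,\deg h')$. On polynomials of degree at most $n$, define
$$T_\mu u(x)=\int(1+\langle x,y\rangle)^n\,u(y)\,e^{-|y|^2}d\mu(y).$$
If $T_\mu u=0$, then all moments of $u\,e^{-|y|^2}\mu$ of order at most $n$ vanish. Hence $\int u^2e^{-|y|^2}d\mu=0$, and Zariski density gives $u=0$.

So $T=T_\mu\oplus T_\nu$ is invertible, and $T^{-1}$ is a polynomial in $T$ by the Cayley–Hamilton theorem. The operator $T$ is a convolution of the form (2). So is $\Delta T$, whose kernel is
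$$n(n-1)\,|y|^2(1+\langle x,y\rangle)^{n-2}e^{-|y|^2}.$$
Thus $\Delta=(\Delta T)T^{-1}$ preserves observability.

2) We use the density normalization familiar from diffusion maps (Coifman & Lafon, 2006). Let $v_n$ be the volume of a ball of radius $1/n$. The function $\hat\rho(x)=\lim_n\mu(B(x,1/n))/v_n$, set to zero where no finite limit exists, is a feature of depth one. It equals the density almost everywhere. If $\phi$ observes $(h,h')$, consider the feature of depth $t+1$ given by
$$\lim_{n\to\infty}\frac{2(p+2)n^2}{v_n}\int_{|x-y|<1/n,\ \hat\rho(y)>0}\frac{\phi^\mu(y)-\phi^\mu(x)}{\hat\rho(y)}\,d\mu(y),$$
with the same convention for the limit. For $\mu$-a.e. $x$ and large $n$, the ball lies in the open set on which the density is almost everywhere positive. The integral is then $\int_{B(x,1/n)}(h(y)-h(x))\,dy$, and Taylor's formula gives the limit $\Delta h(x)$. The same feature gives $\Delta h'$ for $\nu$. $\square$

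### D.2 Local Rigidity

The restriction $p\le5$ enters only through the next lemma.

**Lemma 2 (Rigidity of Submersions)** *Let $p\le5$. Let $f:U\to Q$ and $f':U'\to Q$ be smooth surjective submersions from open subsets of $\mathbb R^p$ onto a nonempty open set $Q\subset\mathbb R^m$, with $f_1=f_1'=|x|^2$. Suppose that both maps satisfy*
$$\langle\nabla f_i,\nabla f_j\rangle=G^{ij}\circ f,\qquad\Delta f_i=b^i\circ f\tag{7}$$
*with the same smooth functions $G^{ij},b^i$ on $Q$. Then there is $g\in\mathrm O(p)$ such that $f'\circ g=f$ on a nonempty open set.*

*Proof.* Give $Q$ the metric whose inverse matrix is $G$. Both maps are then Riemannian submersions, with fibres of dimension $k=p-m$. By (S3) and (7), their mean curvature vectors project to the same vector field $\bar H$ on $Q$.

Fix $q\in Q$, and let $L,L'$ be small connected pieces of the two fibres over $q$. Choose an orthonormal basis of $T_qQ$ whose last vector is the unit gradient of the first coordinate. The lifted frames satisfy $e_m(y)=y/r$ and $e_m'(y')=y'/r$, where $r^2$ is the first coordinate of $q$. Since $D_ve_m=v/r$ is tangent, the last row and column of $N_v$ vanish.

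We argue in five parts.

**Part 1** *A polynomial shared by both fibres.*

By (4), the metric pulled back to $T_yL$ by $y\mapsto y+e(y)\xi$ has matrix
$$(I-S_\xi)^2+\big(\langle N_{u_a}\xi,N_{u_b}\xi\rangle\big)_{a,b}\tag{8}$$
in an orthonormal basis $(u_a)$. Let $P(\xi)$ be its determinant. By (S1), this map moves $L$ normally through fibres. The first variation of volume gives, for small $\xi$,
$$\log P(\xi)=-2\int_0^1\langle\bar H,\dot\gamma(s)\rangle\,ds,\qquad\gamma(s)=\exp_q(s\xi).$$
Hence the polynomial $P$ is the same at every point of $L$ and of $L'$. By (S2), so is the polynomial $\sum_a\langle N_{u_a}\xi,\xi'\rangle^2$.

**Part 2** *Reduction to an equation for moving frames.*

Write $\Phi=(u_1,\dots,u_k,e_1,\dots,e_m)\in\mathrm O(p)$ for a frame along $L$ whose first $k$ vectors are tangent, and define $\Phi'$ likewise. Fix initial frames $\Phi_0$ at $y_0\in L$ and $\Phi_0'$ at $y_0'\in L'$. Consider the following condition.

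$(*)$ There are constant matrices $C_1,\dots,C_k$ with this property. For each small $c\in\mathbb R^k$, both fibres contain a framed curve that starts at the initial frame and solves $\dot\Phi=\Phi\sum_ac_aC_a$ on $[0,1]$. The endpoints of these curves cover a neighborhood of $y_0$ in $L$.

Assume $(*)$ and put $g=\Phi_0'\Phi_0^{-1}$. Then $\Phi'=g\Phi$ at corresponding endpoints. Since $y=re_m(y)$, we obtain $gy\in L'$ and $e'(gy)=g\,e(y)$ for $y\in L$ near $y_0$. By (S1),
$$f'\big(g(y+e(y)\xi)\big)=\exp_q\xi=f\big(y+e(y)\xi\big).$$
The points $y+e(y)\xi$ fill an open set, so $(*)$ proves the lemma.

In particular, $(*)$ holds if $L$ and $L'$ have frame fields with $D_{u_a}\Phi=\Phi C_a$ and $D_{u_a'}\Phi'=\Phi'C_a$ for the same constant matrices. One simply follows the flows of $\sum_ac_au_a$ and $\sum_ac_au_a'$.

**Part 3** *The cases $m=1$ and $k\le1$.*

If $m=1$, both maps equal $|x|^2$, and any $g$ with $gy_0=y_0'$ works. If $k=0$, condition $(*)$ is trivial.

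Let $k=1$, and let $u$ be a unit tangent field. The linear term of $P$ determines the scalar $S_\xi$. The polynomial $\langle N_u\xi,\xi'\rangle^2$ determines $N_u$ up to one overall sign. By continuity, $N_u$ is constant on $L$. It equals its counterpart on $L'$ after reversing $u'$ if necessary. The skew matrix $\Phi^{-1}D_u\Phi$ is determined by $S$ and $N_u$, so $(*)$ holds.

Since $p\le5$, the remaining possibilities for $(k,m)$ are $(2,2)$, $(3,2)$ and $(2,3)$.

**Part 4** *The remaining cases, when the curvature of $Q$ vanishes at some point.*

Take that point as $q$. By (S2), $N=0$ on both fibres. This part covers $m=2$, because then $N_v$ is a skew $2\times2$ matrix with a zero row.

By the Ricci equation the $S_\xi$ commute. So at each point there are orthonormal vectors $u_a$ and vectors $n_a\in\mathbb R^m$ with $S_\xi u_a=\langle n_a,\xi\rangle u_a$. Since $P(\xi)=\prod_a(1-\langle n_a,\xi\rangle)^2$, the multiset $\{n_a\}$ is constant and is the same on $L$ and $L'$. The multiplicities are constant, so the $u_a$ can be chosen as smooth local fields, with the same labelling on both fibres.

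By the Codazzi equation, the tensor
$$T_{abc}:=(\nabla_{u_c}\mathrm{II})(u_a,u_b)=\langle\nabla_{u_c}u_a,u_b\rangle\,(n_a-n_b)$$
is symmetric in all three indices. It therefore vanishes whenever two of $n_a,n_b,n_c$ coincide.

Suppose there are at most two distinct vectors $n_a$. Then $\mathrm{II}$ is parallel. Transport the frame $(u_a)$ parallelly along the geodesic from $y_0$ with initial velocity $\sum_ac_au_a$. Along this geodesic,
$$\dot u_a=c_a\,en_a,\qquad\dot e\,\xi=-\sum_ac_a\langle n_a,\xi\rangle u_a.$$
The same equations hold on $L'$, which gives $(*)$.

Otherwise $(k,m)=(3,2)$ and $n_a=(\lambda_a,-1/r)$ with $\lambda_1,\lambda_2,\lambda_3$ distinct. The computation in this case goes back to Cartan (1939). Write $T_{123}=(\tau,0)$. The coefficient $\langle\nabla_{u_c}u_a,u_b\rangle$ equals $\tau/(\lambda_a-\lambda_b)$ for distinct $a,b,c$, and vanishes otherwise. Put
$$\alpha=\frac{\tau}{\lambda_2-\lambda_3},\qquad\beta=\frac{\tau}{\lambda_3-\lambda_1},\qquad\delta=\frac{\tau}{\lambda_1-\lambda_2}.$$
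Then $\nabla_{u_1}u_2=\alpha u_3$, $\nabla_{u_2}u_3=\beta u_1$, $\nabla_{u_3}u_1=\delta u_2$ and $[u_1,u_2]=(\alpha+\beta)u_3$. Computing the sectional curvature of the plane of $u_1,u_2$, the Gauss equation gives
$$\langle n_1,n_2\rangle=-\alpha\beta+(\alpha+\beta)\delta=\frac{2\tau^2}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_3)}.$$
Thus $\tau^2$ is the same constant on both fibres, and $\tau$ is constant on each by continuity. Reversing $u_3'$ changes the sign of $\tau'$, so we may assume $\tau=\tau'$. All coefficients of the two moving frames are now equal constants, and $(*)$ holds.

**Part 5** *No other case occurs.*

Suppose that $(k,m)=(2,3)$ and that the curvature of $Q$ vanishes nowhere. We derive a contradiction from $f$ alone.

On any fibre, $N_v=a\langle v,u\rangle J$. Here $J$ generates rotations of the first two coordinates of $\mathbb R^3$, $u$ is a unit tangent field, and $a>0$. By (S2), $a$ is constant on the fibre. Complete $u$ to a local orthonormal frame $(u,w)$.

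We first choose the fibre. Suppose all shape operators of all fibres were scalar. The induced metric would then change conformally under the normal motion $y\mapsto y+se_1(y)$. But (8) shows that this metric is a scalar matrix plus $a^2s^2uu^\top$. So we may choose $q$, $y_0\in L$ and $\xi^0$ such that $S_{\xi^0}$ is not scalar at $y_0$.

Next we show that the entries of each $S_\xi$ in the frame $(u,w)$ are constant on $L$. With $A=I-S_\xi$, formula (8) gives
$$P(\xi)=(\det A)^2+a^2(\xi_1^2+\xi_2^2)\,|Aw|^2.$$
The polynomial $\det A$ has constant term $1$ and degree at most two. It is therefore determined by the terms of degree at most two in $P-a^2(\xi_1^2+\xi_2^2)$. In turn, $P$ determines
$$|Aw|^2=\big(1-\langle S_\xi w,w\rangle\big)^2+\langle S_\xi u,w\rangle^2.$$
This fixes $\operatorname{tr}S_\xi$, $\langle S_\xi w,w\rangle$ and $\langle S_\xi u,w\rangle^2$. By continuity, all entries are constant.

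The only frame coefficients left are $\alpha=\langle\nabla_uu,w\rangle$ and $\beta=\langle\nabla_wu,w\rangle$. Let $\mathsf j$ be the quarter turn of the tangent plane that sends $u$ to $w$. Since $S_{\xi^0}$ has constant entries, the Codazzi equation reads
$$[\mathsf j,S_{\xi^0}](\alpha w-\beta u)=a\,S_{J\xi^0}w.$$
The commutator is a nonzero traceless symmetric $2\times2$ matrix, so it is invertible. Hence $\alpha$ and $\beta$ are constant.

We now have $D_u\Phi=\Phi C_u$ and $D_w\Phi=\Phi C_w$ with constant skew matrices. They are linearly independent, because $D_ue_3=u/r$ and $D_we_3=w/r$. From $[u,w]=-\alpha u-\beta w$ we get
$$[C_u,C_w]=-\alpha C_u-\beta C_w.$$
The left side is orthogonal to $C_u$ and $C_w$ in the trace inner product, so both sides vanish.

Thus $X_u=\Phi_0C_u\Phi_0^{-1}$ and $X_w=\Phi_0C_w\Phi_0^{-1}$ are independent commuting skew operators on $\mathbb R^5$. They are simultaneously block diagonal for an orthogonal splitting $\mathbb R^5=\mathbb R^2\oplus\mathbb R^2\oplus\mathbb R$. By independence, they span the infinitesimal rotations of the two planes.

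Write $y_0=(y^1,y^2,y^3)$ in this splitting. The tangent plane $T_{y_0}L$ is spanned by $X_uy_0=u$ and $X_wy_0=w$. It is two-dimensional, so $y^1$ and $y^2$ are nonzero. The normal space is then spanned by $(y^1,0,0)$, $(0,y^2,0)$ and $(0,0,1)$. The operator $X_u$ sends each of these vectors into the tangent plane. Since $D_ue_i=X_ue_i$ at $y_0$, we conclude that $N_u=0$. This contradicts $a>0$. $\square$

### D.3 From Features to Congruence

Define the moment polynomials
$$M_l^\mu(x)=\int\langle x,y\rangle^l\,e^{-|y|^2}d\mu(y),\qquad l\ge0.$$
These are features of depth one. Fix $n$, and let $E_0=(|x|^2,M_0^\mu,\dots,M_n^\mu)$. Obtain $E_{j+1}$ from $E_j$ by appending $\Delta h$ and $\langle\nabla h,\nabla\tilde h\rangle$ for all entries $h,\tilde h$ of $E_j$. Build $E_j'$ from $\nu$ in the same way, and write $h'$ for the entry corresponding to $h$.

Put $d=\max(p,2)$. We have $2\langle\nabla h,\nabla\tilde h\rangle=\Delta(h\tilde h)-h\Delta\tilde h-\tilde h\Delta h$. By Lemma 1, corresponding entries of $E_j$ and $E_j'$ are therefore observable at finite depth in the first case of the theorem, and at depth $j+1$ in the second. In both cases,
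$$(E_{d-1})_\#\mu=(E_{d-1}')_\#\nu.\tag{9}$$
In both cases the measures are Zariski-dense. We finish in three parts.

**Part 1** *The rank stabilizes.*

The rank of a list of polynomials is the maximal rank of its Jacobian. There is $j\le d-2$ such that $E_j$ and $E_{j+1}$ have the same rank $m$. For $p=1$ this is clear. If $p\ge2$ and $E_0$ has rank one, then its entries are radial, and so are those of $E_1$. Otherwise, the ranks of $E_0,\dots,E_{p-1}$ form a nondecreasing sequence of $p$ numbers in $\{2,\dots,p\}$, so two consecutive ones agree.

Choose entries $f=(f_1,\dots,f_m)$ of $E_j$ that have rank $m$, with $f_1=|x|^2$.

**Part 2** *Both lists solve the same local equations.*

By the Jacobian criterion, $f_1,\dots,f_m$ are algebraically independent, and each entry $h$ of $E_{j+1}$ satisfies a nontrivial polynomial identity $R_h(f,h)=0$. Choose $R_h$ of minimal degree in its last variable, and let $\partial$ denote differentiation in that variable. Then $\partial R_h(f,h)$ is a nonzero polynomial on $\mathbb R^p$. By (9), $R_h(f',h')$ vanishes $\nu$-almost everywhere, and hence identically.

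The product
$$\det\big(\langle\nabla f_a,\nabla f_b\rangle\big)_{a,b}\cdot\prod_{h\in E_{j+1}}\partial R_h(f,h)$$
is a function of the entries of $E_{j+1}$. It is a nonzero polynomial, so it is nonzero on a set of positive $\mu$-measure. The images of $E_{j+1}$ and $E_{j+1}'$ are $\sigma$-compact, and both have full measure under their common law. Hence there are points $x_0,x_0'$ with $E_{j+1}(x_0)=E_{j+1}'(x_0')$ at which the product is nonzero.

The maps $f$ and $f'$ are submersions near $x_0$ and $x_0'$. Apply the implicit function theorem to $R_h$ at the common point $(f(x_0),h(x_0))$. It gives one smooth function $\bar h$ such that
$$h=\bar h\circ f\ \text{ near }x_0,\qquad h'=\bar h\circ f'\ \text{ near }x_0'.\tag{10}$$
The list $E_{j+1}$ is finite and contains every $\langle\nabla f_a,\nabla f_b\rangle$ and $\Delta f_a$. After shrinking the neighborhoods so that they have a common image, $f$ and $f'$ satisfy (7) with the same right-hand sides.

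**Part 3** *The measures are congruent.*

Lemma 2 gives $g_n\in\mathrm O(p)$ with $f'\circ g_n=f$ on an open set. By (10), $M_l^\nu\circ g_n=M_l^\mu$ on that set for all $l\le n$. These are polynomial identities, so they hold on $\mathbb R^p$.

Let $g$ be a limit point of $(g_n)$. Then $\mu$ and $(g^{-1})_\#\nu$ have the same polynomials $M_l$ for every $l$. The series $\sum_li^lM_l^\mu(x)/l!$ converges everywhere to the Fourier transform of $e^{-|y|^2}\mu$, so these polynomials determine the measure. Therefore $\nu=g_\#\mu$. $\square$

## E PROOFS OF THEOREM 3 AND COROLLARY 2

### E.1 Proof of Theorem 3

Identify the first four coordinates of $x\in\mathbb R^p$ with $(z,w)\in\mathbb C^2$, and put
$$Y_+=\operatorname{Re}(z^2w+zw^2),\qquad Y_-=\operatorname{Re}(z^2w+z\bar w^2).$$
Each monomial is holomorphic or antiholomorphic in each variable separately, so both cubics are harmonic. With $\gamma$ the standard Gaussian density, let $\mu_\pm$ have density
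$$\rho_\pm(x)=\gamma(x)\big(1+\eta\,e^{-|x|^2}Y_\pm(x)\big).$$
The function $e^{-|x|^2}Y_\pm$ and its first two derivatives are bounded. For small $\eta>0$, the analytic functions $\rho_\pm$ are therefore strongly log-concave and lie between $\gamma/2$ and $2\gamma$. They have mass one and mean zero, because a harmonic cubic is orthogonal to constants and linear functions on every sphere.

Consider a convolution (2) of depth one. Its kernel depends only on $|x-y|$, $|x|$ and $|y|$. It converges absolutely for $\rho_\pm$ exactly when it does for $\gamma$, and this depends only on $|x|$. By the Funk–Hecke formula on each sphere, its value is
$$\alpha(|x|)+\beta(|x|)\,Y_\pm(x),$$
with the same functions $\alpha,\beta$ for both signs. So every feature of depth one is the same function of $(|x|,Y_\pm(x))$ for both measures.

Write $z=ae^{i\theta}$ and $w=be^{i\omega}$ with $a,b\ge0$. Then
$$Y_\pm=a^2b\cos(2\theta+\omega)+ab^2\cos(\theta\pm2\omega).$$
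The torus maps $(\theta,\omega)\mapsto(2\theta+\omega,\theta\pm2\omega)$ have determinants $3$ and $-5$. Both are surjective homomorphisms, so both preserve Haar measure. Hence $(|x|,Y_+)$ and $(|x|,Y_-)$ have the same law under $\gamma$. The ratio $\rho_\pm/\gamma$ is the same function of this pair for both signs, so the laws also agree under $\mu_+$ and $\mu_-$, respectively. This proves $\mu_+\equiv_1\mu_-$.

A congruence would give $Y_-\circ g=Y_+$ for some $g\in\mathrm O(p)$. On the unit sphere, $Y_\pm\le ab(a+b)\le1/\sqrt2$. Equality holds exactly when $a=b=1/\sqrt2$ and $(\theta,\omega)$ lies in the kernel of the corresponding torus map. Thus $Y_+$ has three maximizers on the sphere and $Y_-$ has five. No such $g$ exists. $\square$

### E.2 Proof of Corollary 2

The norm has the same law under $\mu_+$ and $\mu_-$. For each reference, the monotone coupling therefore gives the same function $\zeta$ for both measures. This function grows at most linearly, so (1) is a convergent feature of depth one, for any positive power of the distance. Proposition 1 provides a single coupling under which all these features agree. Under that coupling the transport cost is zero for every reference. Its supremum over references and its average over references are zero as well. $\square$
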